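# Boosting for Reinforcement Learning in MDPs with Small Escape Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, boosting reaches error $\varepsilon$ with $O(\log(1/\varepsilon))$ calls to a weak learner. Its counterparts in reinforcement learning make a number of calls polynomial in $1/\varepsilon$, in the effective horizon, and in a coverage coefficient. We show that all three dependencies can be made polylogarithmic. What remains is a polynomial dependence on the *escape time*, which measures how long a policy can stay inside a small set of states. The escape time is at most of the order of the horizon, and at most of the order of the pushforward coverability. It can be exponentially smaller than both. Our algorithm is oracle efficient and explores without resets, and we prove that a polynomial dependence on the escape time is necessary. For explicitly given MDPs with polylogarithmic escape time, the method yields a nearly-linear time, high-accuracy solver.

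## 1 Introduction

Reinforcement learning (RL) in a large state space is usually reduced to a sequence of supervised learning problems. Boosting asks for such a reduction when the supervised learner is only slightly better than guessing. Each call to the learner is a training run, so the number of calls is a basic measure of cost. For classification, AdaBoost needs a number that is logarithmic in the inverse target error [10].

Brukhim et al. [6] introduced boosting for RL under a bounded distribution mismatch. Do and Sorrell [8] replaced that condition by coverability, using exploration bonuses from [2]. Write $H=1/(1-\gamma)$ for the effective horizon, $A$ for the number of actions and $\alpha$ for the edge of the weak learner. Under $L_\infty$ coverability $C$, their parameters amount to $\widetilde O(C^5A^2H^{19}/(\alpha^2\varepsilon^8))$ calls. Under pushforward coverability they report $\widetilde O(C_{\mathsf{push}}^5A^2H^{30}/(\alpha^2\varepsilon^{10}))$. They ask whether the dependence on the horizon can be improved, and whether pushforward coverability is necessary for efficient boosting.

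One might expect a factor of $H$ to be unavoidable, since dynamic programming moves information by one step per regression. In this work we show that the number of calls is governed by a different time scale.

### 1.1 Our Results

The escape time $L$ is, informally, the least $L$ such that every policy is likely to leave every set of measure $1/L$ within $L$ steps.

- **Boosting (Theorem 3.2).** Under $L_\infty$ coverability, $A\alpha^{-2}\,\mathrm{poly}\big(L,\log\frac{ACH}{\alpha\varepsilon}\big)$ calls suffice. No bound on the transition densities is needed. In every MDP the dependence on $C$ and $1/\varepsilon$ is therefore polylogarithmic.
- **Planning (Corollary 3.3).** An explicit MDP can be solved in time nearly linear in its description, times $\mathrm{poly}(L)$.
- **Lower bounds (Theorem 3.4).** Nearly $L$ calls are necessary, even when $C=3$. The number of *episodes* must be $\Omega(H)$, even when $C$ and $L$ are constant.

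### 1.2 Paper organization

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A collects notation and Appendix B discusses related work. Appendix C develops two tools. Appendices D and E prove the upper bounds, and Appendix F proves the lower bounds.

## 2 Preliminaries

**Markov Decision Process.** Let $\mathcal M=(\mathcal X,\mathcal A,P,r,\gamma,d_0)$ be a discounted MDP with countable $\mathcal X$ and rewards in $[0,1]$. We write $d^\pi$ for the normalized discounted state occupancy and $J(\pi)=(1-\gamma)V^\pi_{d_0}$. Accuracy refers to $J$. Measuring it in $V$ only replaces $\varepsilon$ by $\varepsilon/H$.

**Modes of accessing the MDP.** The algorithm can run a rollout from $d_0$, stop it at any time, and start again. It can also draw unlabeled states from a reference distribution $\mu$ of full support. It cannot reset the environment to those states, and it cannot evaluate $\mu$ or any occupancy.

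**Assumption 2.1** ($L_\infty$ coverability). Every policy satisfies $d^\pi\le C\mu$.

### 2.1 Weak learning

A *sampler* is a randomized procedure that uses the access above and outputs a pair $(x,y)\in\mathcal X\times[-1,1]$.

**Definition 2.2** (Weak learner). Given $m(\varepsilon_{\mathsf w},\delta)$ independent outputs of a sampler submitted by the booster, an $\alpha$-weak learner returns $h:\mathcal X\to[-1,1]$ such that, with probability $1-\delta$,
$$\mathbb E[y\,h(x)]\ \ge\ \alpha\,\mathbb E\big|\mathbb E[y\mid x]\big|-\varepsilon_{\mathsf w}.\tag{1}$$

This is the two-action case of the multiplicative weak learner of [6, 8], combined with completeness for the labels our algorithm generates. Those labels come from occupancies as well as value functions, so the completeness requirement is stronger than the one stated in [8]. In exchange, we need neither exact occupancies nor a separate weight-estimation oracle.

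Only inverse-polynomial tolerances $\varepsilon_{\mathsf w}$ are requested, so a smaller completeness error is harmless. As an example, suppose $(\mathcal M,\mu)$ lies in a known finite class $\mathfrak M$ and the learner is told the sampler. Empirical risk minimization over the candidate Bayes classifiers then gives $m=O(\varepsilon_{\mathsf w}^{-2}\log(|\mathfrak M|/\delta))$.

## 3 Main results

**Definition 3.1** (Escape time). The escape time of $(\mathcal M,\mu)$ is the least integer $L\ge2$ such that, for every set $S$ with $\mu(S)\le1/L$, every policy and every start state,
$$\gamma^L\,\mathbb P(x_1,\dots,x_L\in S)\le\tfrac12.$$

Every larger integer has the same property. The algorithm needs only upper bounds on $L$ and $C$.

**Motivating examples.**

1. Every MDP has $L\le H+2$, because $\gamma^H\le1/e$.
2. If $P(\cdot\mid x,a)\le C_{\mathsf{push}}\,\mu$, then $L\le\lceil2C_{\mathsf{push}}\rceil$. After averaging $\mu$ with $d_0$, both $L$ and $C$ are $O(C_{\mathsf{push}})$.
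3. Suppose that for every policy and start state, the law of $x_s$ is a mixture that gives weight $p$ to a distribution bounded by $C'\mu$. Then $L=O(C'+s/p)$. The rest of the dynamics is arbitrary.
4. Let $\mu$ be uniform on a finite $\mathcal X$ that is split into $j$ equal blocks. Put on each block a regular expander of degree $O(A)$ whose nontrivial singular values are at most $1/(4\sqrt A)$. Each action applies an arbitrary permutation of $\mathcal X$ and then takes one expander step. Let $f_i(x)$ be the largest probability that $x_1,\dots,x_i\in S$. Then $\|f_{i+1}\|_2\le(\frac14+\sqrt{jA\mu(S)})\|f_i\|_2$, so $L=O(jA+\log|\mathcal X|)$. Here $C_{\mathsf{push}}=\Omega(|\mathcal X|/A)$, and mixing between blocks can be very slow.

### 3.1 Boosting under small escape time

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=2ACH/(\alpha\varepsilon)$. Under Assumption 2.1, Algorithm 2 makes*
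$$\frac{A}{\alpha^2}\cdot\mathrm{poly}(L,\log\Lambda)$$
*calls to an $\alpha$-weak learner. With probability $1-\delta$ it returns an $\varepsilon$-optimal stationary policy, which is a function of $O(A\alpha^{-2}\log^2\Lambda)$ weak hypotheses.*

***Sample complexity:*** *If $m(\varepsilon_{\mathsf w},\delta)=\varepsilon_{\mathsf w}^{-2}\log|\mathcal W|\log(1/\delta)$ for a complexity measure $|\mathcal W|$, then the expected number of episodes and the expected oracle running time are $\mathrm{poly}(\Lambda,\log|\mathcal W|,\log(1/\delta))$.*

**Corollary 3.3.** *Let a finite MDP be given explicitly, together with a distribution $\mu$ for which its escape time is at most $L$. A policy that is $\varepsilon$-optimal from every state can be computed, with high probability, in*
$$\mathrm{nnz}(P)\cdot\mathrm{poly}\Big(L,\ \log\frac{AH}{\varepsilon\min_x\mu(x)}\Big)$$
*arithmetic operations, where $\mathrm{nnz}(P)$ is the number of nonzero transition probabilities.*

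**Proof sketch.** Suppose first that episodes can start from $\mu$. Occupancies are then the nonnegative balanced flows of a chain that restarts from $\mu$. Let $d$ be the current flow and $v$ a target value.

We look for a balanced signed flow with average reward $v$. It should be at least $-\kappa d$ everywhere, and much larger than $\kappa d$ on a set of noticeable measure. Adding it to $d$ leaves the total reward deficit unchanged and increases $\mathbb E_\mu\ln(d/\mu)$. The mass of the flow must therefore grow exponentially, and the deficit per unit mass decays exponentially.

A rescaled optimal flow is such a direction. The escape property lets us cut it into short *excursions* that start from a small multiple of $d$. Short excursions can be optimized by dynamic programming, but the result is not balanced. Repairing it with the current policy requires a correction $u\cdot d$, in which the imbalance can be amplified by a factor of $H$.

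The key lemma shows that $O(L^3)$ linear constraints, discovered one at a time, remove this amplification. The ellipsoid method meets those constraints to precision $1/\mathrm{poly}(H)$ in polylogarithmically many steps. An $\ell_p$ version of the Bellman backup keeps the excursions from concentrating on a tiny set. The same backup lets us explore many rare states in one round, which removes the need for resets.

**Algorithm 1: Planning for a target value $v$** (details in Appendix D)

1. Let $\pi$ be the uniform policy.
2. Repeat $\mathrm{poly}(L,\log\Lambda)$ times:
   - (a) Fit the density of the flow $d$ of $\pi$, and set up two initial constraints.
   - (b) Find a well-spread mixture $N$ of short excursions that meets the constraints.
   - (c) Fit the correction $u$. If it is large, add a constraint and return to (b).
   - (d) Replace $\pi$ by the policy of the flow $d+N+u\,d$.
3. Return $\pi$.

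**Algorithm 2: Boosting with exploration** (details in Appendix E)

1. Set $W=d_0$.
2. Repeat $O(L\log\Lambda)$ times:
   - (a) Build a covered set $U$ that short rollouts from $W$ rarely leave.
   - (b) In the MDP truncated to $U$, plan for leaving $U$. Add the resulting occupancy to $W$.
   - (c) In the same MDP, plan for the true reward and save the policy.
3. Return the saved policy with the best estimated value.

### 3.2 Lower bounds

A booster with unlimited computation could simulate a sample-based learner by itself. Lower bounds on calls therefore use the *oracle model*, in which the booster submits the sampler and receives any $h$ satisfying (1). A booster is *$q$-bounded* if it runs at most $q$ episodes itself, each run of a sampler uses at most $q$ episodes, and $\varepsilon_{\mathsf w}\ge1/q$.

**Theorem 3.4.** *Consider algorithms that return a $\frac14$-optimal policy with probability $\frac23$ in MDPs with $A=2$ and $C=3$.*

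*(a) Let $q\ge2$ and $4\le L\le H/2$. On some MDP with escape time at most $L$, a $q$-bounded booster needs $\Omega(L/\log(qL))-1$ oracle calls, even if $\alpha=1$.*

*(b) On some MDP with escape time at most $6$, any algorithm needs $\Omega(H)$ episodes, counting those used to train weak learners. This holds within a known class of at most $H$ models.*

## 4 Conclusions

The worst-case number of weak learners needed in RL is polynomially related to the escape time, up to the factor $A/\alpha^2$ and logarithms. The horizon, the coverability coefficient and the accuracy enter only through logarithms.

The degree of our polynomial is large, and we do not claim an improved episode complexity. Finding the right power of $L$ is open. It would also be interesting to weaken the completeness requirement in Definition 2.2.

## References

[1] N. Agarwal, B. Bullins, K. Singh. Variance-reduced conservative policy iteration. *ALT*, 2023.

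[2] P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

[3] I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

[4] D. Bertsekas, D. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automatic Control*, 1989.

[5] J. van den Brand, Y. T. Lee, Y. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[6] N. Brukhim, E. Hazan, K. Singh. A boosting approach to reinforcement learning. *NeurIPS*, 2022.

[7] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

[8] A. Do, J. Sorrell. Boosting for reinforcement learning in structured MDPs. 2026.

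[9] J. Doob. *Stochastic Processes*. Wiley, 1953.

[10] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[11] U. Ghai, K. Singh. Sample-optimal agnostic boosting with unlabeled data. *ICML*, 2025.

[12] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. *FOCS*, 2024.

[13] A. Grothendieck. Sur certains sous-espaces vectoriels de $L^p$. *Canadian J. Math.*, 1954.

[14] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

[16] A. Kalai, V. Kanade. Potential-based agnostic boosting. *NeurIPS*, 2009.

[17] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.

[18] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

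[19] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[20] J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *JACM*, 2014.

[21] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[22] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.

[23] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

[24] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie*, 1978.

[25] Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.

## A Notation

For a measure $N$ on $\mathcal X\times\mathcal A$, we write $\bar N$ for its state marginal, $|N|$ for its mass, and $NP$ for its image under the kernel $P$. Integrals are written $\langle N,f\rangle$. Norms of functions are taken in $L_1(\mu)$ or $L_2(\mu)$. The kernel of a policy is $P_\pi$.

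Fix $\zeta=\Lambda^{-c}$ for a large absolute constant $c$, and let $\ell=\lceil\log_2(1/\zeta)\rceil$. We use two terms throughout, with exponents that do not depend on $c$.

- A quantity is **bounded** if it is at most $(\Lambda\ell)^{O(1)}$. Densities are taken relative to $\mu$.
- A quantity is **negligible** if it is at most $\zeta$ times a bounded quantity. For a function or a measure this refers to its $L_1$ norm.

We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a negligible additive term. For large $c$, each negligible quantity in the proofs is smaller than each inverse-bounded one, and each bounded quantity is at most $2^\ell$.

Scalars are estimated by Monte Carlo to accuracy $\zeta$. We condition on the success of all estimates and all weak-learner calls, which a union bound permits.

## B Related work

Later boosting methods for RL [1, 11] improve the sample complexity of [6] and remain polynomial in $H$. Fitted value iteration uses order $H$ regressions, even with bounded transition densities [23]. Single-state regression alone does not suffice for efficient exploration [12], which explains the need for side information such as samples from $\mu$. Tabular MDPs can be learned with a horizon-free number of episodes [25]. Theorem 3.4(b) rules this out in our setting.

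For explicit MDPs, interior point methods depend logarithmically on $H$ but are superlinear on sparse inputs. Examples are $\widetilde O(\mathrm{nnz}(P)\sqrt{|\mathcal X|}+|\mathcal X|^{2.5})$ [21] and $\widetilde O(|\mathcal X|^2A+|\mathcal X|^{2.5})$ [5]. Variance-reduced value iteration is polynomial in $H$ [15].

Definition 3.1 is a policy-uniform form of Doeblin's condition [9], and the proofs adapt several classical ideas.

- Small-set expansion limits the number of slow modes in higher-order Cheeger inequalities [20]. Our argument, for nonreversible chains, is closer to Grothendieck's finite-dimensionality lemma [13].
- Correcting slow modes separately goes back to adaptive aggregation [4].
- We use Karmarkar's potential [17], the splitting of a chain into excursions [24], and the ellipsoid method [14].
- We also use width-independent reweighting [22] and the known-set argument of [18].
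- Lemma C.1 combines relabeling-based boosting [16] with exponentiated updates [19].
- Theorem 3.4(a) follows the combination-lock pattern of other round and oracle lower bounds [3, 12].

## C Fitting and soft dynamic programming

### C.1 Fitting a density

A signed measure $\sigma$ is *samplable* if some procedure outputs $(x,y)$, with $y$ bounded, such that $\mathbb E[y\mathbf 1\{x=x'\}]=\sigma(x')$ for every $x'$.

Occupancies are samplable by stopping a rollout at a random time. If episodes can start from $\mu$, then so are $V^\pi\mu$ and $PV(\cdot,a)\,\mu$ for known bounded $V$. Samplable measures are closed under bounded linear combinations and under multiplication by known bounded functions.

**Lemma C.1** (Fit). *Let $\sigma$ be samplable with $|y|\le B$ and $|\sigma|\le B\mu$, where $B\ge1$. With $O(\alpha^{-2}\log^2(B/\zeta))$ calls of tolerance $\Omega(\alpha\zeta/B)$, one obtains $f=\mathrm{Fit}(\sigma)$ with $|f|\le B$ and $\|f-\sigma/\mu\|_1\le\zeta$.*

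*Proof.* We halve the error repeatedly, starting from $f=0$. Suppose $e=\sigma/\mu-f$ has $\|e\|_1\le R$, where $\zeta<R\le B$. Define $z_0$ by $\sinh z_0=2B/R$. Let $\psi$ equal $\cosh$ on $[-z_0,z_0]$ and continue along its tangents outside. For $|s|\le\frac12$,
$$\psi(z+s)\le\psi(z)+s\psi'(z)+s^2(1+|\psi'(z)|).$$

Keep a function $z$, initially zero, and put $F=R\psi'(z)$, so that $|F|\le2B$. The measure $(e-F)\mu=\sigma-(f+F)\mu$ is samplable with labels at most $6B$. One call therefore gives $h$ with
$$a:=\mathbb E_\mu[h(e-F)]\ge\alpha\|e-F\|_1-\alpha R/8.$$

Estimate $a$ to within $\alpha R/16$. If the estimate is below $3\alpha R/16$, then $\|e-F\|_1\le R/2$, and we return $f+F$ clipped to $[-B,B]$.

Otherwise $a\ge\alpha R/8$ and $\|e-F\|_1\le2a/\alpha$. Add $sh$ to $z$, with $s=\alpha/36$. The potential $\mathbb E_\mu[R\psi(z)-ez]$ changes by at most
$$-sa+s^2(R+\|F\|_1)\le-sa+18s^2a/\alpha\le-\alpha^2R/576.$$
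The potential starts at $R$. It is at least $-Rz_0$, because $|e|\le R\psi'(z_0)$ and $\|e\|_1\le R$. Each halving thus takes $O(\alpha^{-2}\log(B/\zeta))$ calls. ∎

### C.2 Excursions

Fix a measure $\xi$ on $\mathcal X$, a substochastic kernel $P'$, and a length $T$. An *excursion policy* starts from $\xi$. At each time $i<T$ it either plays an action or stops ($\bot$), and at time $T$ it must stop. Its *excursion* $N$ is the expected number of times each pair in $\mathcal X\times\mathcal A$ is played.

Let $\lambda\ge0$ be a state reward, and let $g_i(x,a)\ge0$ be costs for $a\in\mathcal A\cup\{\bot\}$. We write $\mathrm{cost}_g(N)$ for the total expected cost of the underlying policy. Put
$$\vartheta=\frac1{40T\ell},\qquad p=\Big\lceil\frac{2\ln(A+1)}{\vartheta}\Big\rceil,\qquad\eta=\frac{\vartheta}{2p}.$$
For a floor $\chi>0$, define $V_T=\chi$ and
$$Q_i(x,a)=\big(\lambda(x)+P'V_{i+1}(x,a)-g_i(x,a)\big)_+,\quad Q_i(x,\bot)=(\chi-g_i(x,\bot))_+,\quad V_i(x)=\|Q_i(x,\cdot)\|_p.$$

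We use this in two cases. Either $g=0$, or $P'$ is stochastic and every state has a choice of cost zero at every time. In both cases $V_i\ge\chi$. The *soft policy* is $\sigma_i(a\mid x)=(Q_i(x,a)/V_i(x))^p$. Let $N$ be its excursion and let $\Phi(\lambda,g)=\langle\xi,V_0\rangle$. The function $\Phi$ is nondecreasing in $\lambda$ and nonincreasing in $g$.

**Lemma C.2.** *Write $\Phi=\Phi(\lambda,g)$.*

*(a) Every excursion $N'$ satisfies $\langle N',\lambda\rangle-\mathrm{cost}_g(N')\le\Phi$.*

*(b) If $0\le g'\le g$, then $\mathrm{cost}_{g-g'}(N)\le\Phi(\lambda,g')-\Phi$.*

*(c) If $\lambda'=(1-\eta\mathbf 1_S)\lambda$, then*
$$\Phi-\Phi(\lambda',g)\ge\eta\Big[\Phi-\langle N,\lambda\mathbf 1_{S^c}\rangle-\chi|\xi|-\frac{\Phi+\mathrm{cost}_g(N)}{40\ell}\Big].$$

*(d) Suppose $T$, $\lambda$, $\chi^{\pm1}$ and the densities of all excursions are bounded. Then $TA$ fits give $\Phi$, and a policy whose law approximates that of $\sigma$, up to negligible error.*

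*Proof.* Part (a) holds because the $\ell_p$ norm dominates the maximum.

(b) Primes denote the solution for $g'$, so $Q'\ge Q$. The gradient of the norm at $Q$ is $(\sigma_a^{1-1/p})_a\ge\sigma$. Convexity gives $V_i'-V_i\ge\sum_a\sigma_a(Q'_a-Q_a)$. Where $\sigma_a>0$ we have $Q'_a-Q_a=g_i-g_i'+P'(V'_{i+1}-V_{i+1})$, with no last term for $\bot$. Sum along $\sigma$.

(c) Now primes denote the solution for $\lambda'$. Let $Z_i=(V_i-(V_i-V'_i)/\eta)_+$. Fix a time and a state. For $Q_a>0$ put $y_a=\min\{1,(Q_a-Q'_a)/(\eta Q_a)\}$, and let $\bar y=\sum_a\sigma_ay_a$. Then
$$(V'/V)^p\le\sum_a\sigma_a(1-\eta y_a)^p\le1-p\eta(\bar y-p\eta).$$
Bernoulli's inequality gives $Z_i\le V_i(1-\bar y)+p\eta V_i$.

Moreover $Q_a\le V_i$ and $\sum_a\sigma_aQ_a=V_i\sum_a\sigma_a^{1+1/p}\ge(A+1)^{-1/p}V_i$. Hence
$$Z_i\le\sum_a\sigma_aQ_a(1-y_a)+\vartheta V_i.$$

If $Q'_a=0$, then $y_a=1$. Otherwise, for $a\ne\bot$, we have $Q_a-Q_a'=\eta\lambda\mathbf 1_S+P'(V_{i+1}-V'_{i+1})$. In either case $Q_a(1-y_a)\le\lambda\mathbf 1_{S^c}+P'Z_{i+1}$. Stopping contributes at most $\chi$.

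Since $V_i\ge\sum_a\sigma_aQ_a$, the integral of $V_i$ over the mass present at time $i$ is at most $\Phi+\mathrm{cost}_g(N)$. Summing along $\sigma$ gives
$$\langle\xi,Z_0\rangle\le\langle N,\lambda\mathbf 1_{S^c}\rangle+\chi|\xi|+\vartheta T(\Phi+\mathrm{cost}_g(N)).$$
The claim follows from $V_0-V_0'\ge\eta(V_0-Z_0)$.

(d) Fit each $P'\widehat V_{i+1}(\cdot,a)$ and clip it to its known range. One step multiplies the error by at most $(A+1)^{1/p}$, and $(A+1)^{T/p}\le2$. So the error in $Q_i$ is at most twice the largest expected sum of subsequent fitting errors under any policy. Its integral along any excursion is negligible, by the density bound. Since $V_i\ge\chi$, the error in $\sigma_i$ is at most a bounded multiple of the error in $Q_i$. Coupling the two policies finishes the proof. ∎

## D Proof from Section 3.1: planning

In this appendix episodes start from $\mu$, and $J$ refers to that start. Let $\tilde P=\gamma P+(1-\gamma)\mu$. We assume that every occupancy from $\mu$ is at most $C\mu$ for a bounded $C$, and that the following holds.

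**(E)** If $\mu(S)\le1/L$, then under $\tilde P$, from any state and for any policy, $\mathbb P(x_1,\dots,x_L\in S)\le\frac34$.

Definition 3.1 implies (E). The chain stays in $S$ without restarting with some probability $a\le\frac12$. A restart occurs with probability at most $1-a$, and lands in $S$ with probability at most $\frac12$.

**Proposition D.1.** *For every inverse-bounded $\varepsilon'$, an $\varepsilon'$-optimal policy can be found with $A\cdot\mathrm{poly}(L,\ell)$ fits.*

### D.1 Setup of one round

The *imbalance* of $N$ is $\partial N=N\tilde P-\bar N$, so that $\langle\partial N,V\rangle=\langle N,\tilde PV-V\rangle$. A *flow* is a nonnegative measure with zero imbalance. The flows of mass one are the state-action occupancies of stationary policies. Their state densities lie in $[1/H,C]$.

Let $\pi$ be the current policy, $d$ its flow, and $n=\bar d/\mu$. Let $\hat n$ be $\mathrm{Fit}(\bar d)$ clipped to $[1/H,C]$. Fix a target $v$ that is the value of some policy. The parameters are
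$$K=64L\ell^3,\quad\kappa=\frac1{25K},\quad\kappa_1=\frac\kappa{4L},\quad k=16L^3,\quad t=3L(k+\ell),$$
$$\varrho=\frac1{tk},\quad\omega=\frac{\varrho\kappa_1}L,\quad\beta=\frac\omega{2t},\quad T=L\Big\lceil\frac{4\ell}\beta\Big\rceil.$$
These numbers and their inverses are at most $\mathrm{poly}(L,\ell)$.

Excursions use the kernel $\tilde P$, the length $T$, and the start measure $\xi=\beta\hat n\mu$. Their densities are bounded. Indeed, conditioning on the last restart writes the law at time $i$ from $\mu$ as a sum of $i+1$ terms, each at most $HC\mu$. The measure of stopping positions is $D=\xi+\partial N\ge0$.

The *correction* $u$ of an excursion $N$ is defined by
$$u\bar d=\sum_{i\ge0}\gamma^i(\partial N)P_\pi^i.$$
It is bounded, and $u\bar d$ is samplable and has mass zero. Because $\partial N$ has mass zero,
$$u\bar d-(u\bar d)\tilde P_\pi=\partial N.\tag2$$

We impose constraints of the form $\langle N,c\rangle\approx0$, and fit each function $c$ once. The two initial constraints are
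$$c_0=r-v+\tilde PV^\pi-V^\pi,\qquad c_1=\tilde Pb-b,\quad\text{where }b=\sum_{i=0}^t\tilde P_\pi^i(1/\hat n).$$
Later constraints have the form $\tilde PV-V$ with $V$ bounded. The *spread* of an excursion is the concave functional
$$F(N)=\mathbb E_\mu\min\{1,\bar N/(\hat n\mu)\}.$$

**Lemma D.2.** *There are an excursion $N^*$ and a set $E$ with $\mu(E)\ge1/L$ such that $\bar N^*\gtrsim\mathbf 1_E\hat n\mu$ and $N^*$ satisfies every constraint of these forms.*

*Proof.* Let $\pi^*$ be a stationary policy of value $v$ and let $d^*$ be its flow. Let $s$ be an upper $(1/L)$-quantile of $\bar d^*/(\hat n\mu)$ under $\mu$, and put $M=d^*/s$. Then $|M|\le HC$. The sets $G=\{\bar M\le\hat n\mu\}$ and $E=\{\bar M\ge\hat n\mu\}$ satisfy $\mu(G^c)\le1/L\le\mu(E)$.

At time $0$, keep the part $\beta\mathbf 1_G\bar M\le\xi$ and stop the rest. Then follow $\pi^*$, stopping with probability $\beta$ at each later visit to $G$. Let $N^*$ be this excursion and $P^*$ the resulting killed kernel.

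Since $M$ is a flow, $\bar M=\beta\mathbf 1_G\bar M+\bar MP^*$. Iterating gives $\bar M=\bar N^*+\bar M(P^*)^T$. By (E), the last term has mass at most $HC(1-\beta/4)^{T/L}$, which is negligible. So $N^*\approx M$. The constraints follow from $\partial M=0$ and $\langle M,r-v\rangle=0$. ∎

### D.2 Finding a spread excursion

**Lemma D.3.** *Let $c$ be a known bounded function with $\langle N^*,c\rangle\approx0$. With $A\cdot\mathrm{poly}(L,\ell)$ fits one finds an excursion $N^\circ$ with $\langle N^\circ,c\rangle\gtrsim0$ and $F(N^\circ)\ge5\kappa$.*

*Proof.* Run $T$ steps of ordinary fitted value iteration for the reward $c$, with stopping worth zero. Let $g_i=\widehat V_i-\widehat Q_i\ge0$ be the resulting gaps. Telescoping gives, for every excursion,
$$\langle N,c\rangle\approx\langle\xi,\widehat V_0\rangle-\mathrm{cost}_g(N).$$
We can therefore compute $\Gamma>0$ with $\mathrm{cost}_g(N^*)\le\Gamma\approx\langle\xi,\widehat V_0\rangle$. Put $g^\circ=g/(4L\Gamma)$. It suffices to find a spread excursion whose $g^\circ$-cost is at most $1/(4L)$. The greedy excursion has cost zero.

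Maintain weights $w:\mathcal X\to(0,1]$, initially $1$. Put $\lambda=w/\hat n$, $\chi=1/(48L)$, and $\Phi_j=\Phi(\lambda,\frac j\ell g^\circ)$ for $0\le j\le\ell$. We keep the invariant
$$\mathbb E_\mu[1-w]\le\frac1{4L}.\tag3$$
It gives $\langle N^*,\lambda\rangle\gtrsim3/(4L)$. By Lemma C.2(a), every $\Phi_j$ is then at least $1/(4L)$. Each is also bounded, so all of them stay in a fixed range of ratio at most $2^\ell$.

Hence some $j\ge1$ has $\Phi_{j-1}\le2\Phi_j$. From the estimates, choose a $j$ with $\Phi_{j-1}\le3\Phi_j$. Let $N$ be the soft excursion for this $j$ and write $\Phi=\Phi_j$. Parts (b) and (a) of Lemma C.2 give
$$\mathrm{cost}_{g^\circ}(N)\le2\ell\Phi,\qquad\langle N,\lambda\rangle\le3\ell\Phi.$$

Let $f=\lambda\bar N/(\mu\Phi)$, let $\hat f\ge0$ be its fit, and put $S=\{\hat f>K\}$. Then $\mu(S)\le4\ell/K$. Estimate $\mathbb E_\mu[f\mathbf 1_{S^c}]$.

*Case 1: the estimate is at most $\frac14$.* Multiply $w$ by $1-\eta$ on $S$ and repeat. By Lemma C.2(c), $\Phi_j$ falls by at least $\eta\Phi(1-\frac13-\frac1{12}-\frac1{12})=\eta\Phi/2$. No other $\Phi_{j'}$ rises. While (3) holds, this case therefore occurs fewer than $2\ell^2/\eta$ times. Each occurrence adds at most $4\eta\ell/K$ to the left side of (3), so (3) survives $4\ell^2/\eta$ occurrences. The loop thus reaches Case 2.

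*Case 2: the estimate exceeds $\frac14$.* Then $\mathbb E_\mu\min\{f,K\}\gtrsim\frac14$. Let $N^\circ$ give weight $1/(8L\ell\Phi)\le1$ to $N$ and the remaining weight to the greedy excursion. Its $g^\circ$-cost is at most $1/(4L)$. Also $\bar N^\circ/(\hat n\mu)\ge f/(8L\ell)\ge f/K$. So $F(N^\circ)\gtrsim1/(4K)>5\kappa$.

By Lemma C.2(d), using the computed soft policy changes $F$ and $\langle N^\circ,c\rangle$ negligibly. ∎

**Lemma D.4.** *Given at most $k+2$ constraints, $A\cdot\mathrm{poly}(L,\ell)$ fits produce a mixture $N$ of excursions that satisfies all of them and has $F(N)\ge5\kappa$.*

*Proof.* For $\|\theta\|\le1$, apply Lemma D.3 to $\sum_j\theta_j\hat c_j$. Let $y(\theta)$ estimate the vector $(\langle N^\circ,c_j\rangle)_j$. There are a bounded $R\ge1$ and a negligible $\nu\ge\zeta$ such that $\|y(\theta)\|\le R$ and $\langle\theta,y(\theta)\rangle\ge-\nu$.

Run the ellipsoid method from the unit ball. At a center $\theta$ inside the ball, keep the halfspace $\{\theta':\langle\theta'-\theta,y(\theta)\rangle\le0\}$, and stop if $y(\theta)=0$. At a center outside the ball, use a cut that retains the ball.

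Suppose the convex hull of the collected vectors is at distance more than $4\nu$ from the origin. Then some unit vector $\theta^*$ has $\langle\theta^*,y\rangle<-4\nu$ for all of them. Every $\theta'$ within $\nu/R$ of $\theta^*/2$ has $\langle\theta',y\rangle<-\nu$, so it is never cut. After $O(k^2\ell)$ steps this contradicts the decrease in volume.

Some convex combination of the vectors is therefore negligible, and convex programming finds one. The corresponding mixture has $F\ge5\kappa$ by concavity. ∎

### D.3 Few constraints control the correction

Let $B(y,x)=\bar d(x)\tilde P_\pi(y\mid x)/\bar d(y)$ be the time reversal of the chain of $\pi$. It is stochastic, preserves $\bar d$, and satisfies $(h\bar d)\tilde P_\pi=(Bh)\bar d$. Since $\mu/H\le\bar d\le C\mu$, every power of $B$ has norm at most $HC$ on $L_1(\mu)$.

**Lemma D.5.** *Every bounded $h$ satisfies, pointwise,*
$$|h|\le L\|h\|_1+\sum_{i<t}B^i|h-Bh|+R_h,$$
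*where $R_h\ge0$ and $2^kR_h$ is negligible.*

*Proof.* The set $S=\{|h|>L\|h\|_1\}$ has $\mu(S)\le1/L$. Run the chain $B$ from $y$ until it is outside $S$ or time $t$ is reached. Optional stopping gives the inequality with $R_h(y)=\|h\|_\infty\mathbb P_y(y_0,\dots,y_t\in S)$. Reversing time and using (E),
$$\langle\bar d,R_h\rangle\le\|h\|_\infty(3/4)^{t/L}\le\|h\|_\infty2^{-k-\ell}.\qquad∎$$

**Lemma D.6.** *If $N$ satisfies the constraint $c_1$, then there is a bounded $u'\le u$ with $\|u-u'\|_1\le\omega$ and $|u'-Bu'|\lesssim L\omega$.*

*Proof.* Let $Y=\sum_{i=0}^tD\tilde P_\pi^i$. Then
$$\mathbb E_\mu[Y/\bar d]\approx\langle D,b\rangle\approx\langle\xi,b\rangle\approx\beta(t+1),$$
so $\mathbb E_\mu[Y/\bar d]\le\omega$. Hence $S=\{Y>L\omega\bar d\}$ has $\mu(S)\le1/L$.

Follow $\pi$ from $D$ until the chain is outside $S$ or time $t$ is reached. Let $Y'\le Y$ be the occupation measure before stopping, and let $D'$ be the measure of stopping positions. Outside $S$ we have $D'\le Y\le L\omega\bar d$. By (E), $D'(S)$ is negligible.

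Put $u'=u-Y'/\bar d$. Combining $Y'-Y'\tilde P_\pi=D-D'$ with (2) gives $(u'-Bu')\bar d=D'-\xi$. Both $D'$ and $\xi$ are nonnegative and $\lesssim L\omega\bar d$. ∎

Step (c) of Algorithm 1 is now as follows. Fit $u$ by $\hat u$, and let $\hat a$ estimate $\|u\|_1$. If $\hat a\le\frac32\kappa_1$, accept $N$. Otherwise let $\varphi$ be $\hat u/\hat a$ clipped to $[-2L,2L]$. Add the constraint $\tilde PV-V$, where $V$ is the value function of $\pi$ for the reward $\varphi/\hat n$.

For any excursion with correction $u$, we have $\langle\partial N,V\rangle=\langle u\bar d,\varphi/\hat n\rangle\approx\mathbb E_\mu[\varphi u]$. So all later corrections in this round are nearly orthogonal to $\varphi$.

**Lemma D.7.** *Fewer than $k$ constraints are added, and the accepted correction satisfies $u\gtrsim-\kappa$.*

*Proof.* On acceptance, $\|u\|_1\le2\kappa_1$. Lemmas D.5 and D.6 give
$$u\ge u'\gtrsim-L(2\kappa_1+\omega)-tL\omega\ge-\kappa.$$

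Suppose that $u_1,\dots,u_k$ are all rejected. Let $a_j=\|u_j\|_1\ge\kappa_1$ and $h_j=u_j'/a_j$. Then
$$\|h_j-u_j/a_j\|_1\le\varrho,\qquad|h_j-Bh_j|\lesssim\varrho.$$
Lemma D.5 gives $|h_j|\lesssim L(1+\varrho)+t\varrho\le2L$. Clipping thus changes $h_j$ negligibly. It follows that $\|\varphi_j-h_j\|_1\le2\varrho$ and $\|\varphi_j-u_j/a_j\|_1\le3\varrho$.

The added constraints and the bound $|\varphi_i|\le2L$ now give
$$|\mathbb E_\mu[\varphi_i\varphi_j]|\le7L\varrho\quad(i<j),\qquad\|\varphi_j\|_2^2\le3L.$$
For every $\theta\in\{\pm1\}^k$ we obtain $\|\sum_j\theta_j\varphi_j\|_2^2\le3Lk+7L\varrho k^2\le64L^4$. So $h_\theta=\sum_j\theta_jh_j$ has $\|h_\theta\|_1\le8L^2+1$.

Apply Lemma D.5 to each $h_\theta$. Since $\sum_j|h_j|=\max_\theta h_\theta$,
$$\sum_j|h_j|\le L(8L^2+1)+\sum_{i<t}B^i\sum_j|h_j-Bh_j|+\sum_\theta R_{h_\theta}.$$
Integrating against $\mu$ gives $k(1-\varrho)\lesssim8L^3+L+1$. This contradicts $k=16L^3$. ∎

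### D.4 Exponential convergence

*Proof of Proposition D.1.* For the accepted $N$, put $M=N+(1+u)d$. By (2), $\partial M=0$. The total mass of $M$ is $m=1+|N|\ge1$. By Lemma D.7, its negative part is negligible. The constraint $c_0$ gives
$$\langle M,r-v\rangle=J(\pi)-v+\langle N,c_0\rangle\approx J(\pi)-v.$$

Fit $M(\cdot,a)$ for each action. Let $M'\approx M$ be the measure given by the positive parts of the fits. Let $\pi'$ be its conditional policy, uniform where undefined, and let $d'$ be the flow of $\pi'$.

The measure $\Delta=\bar M'-|M'|\bar d'$ has mass zero and satisfies $\gamma\Delta P_{\pi'}-\Delta=\partial M'$. So its $L_1$ norm is at most $H$ times that of $\partial M'$, which is negligible. Hence $m\,d'\approx M$, and
$$v-J(\pi')\approx\frac{v-J(\pi)}m.\tag4$$

Let $\Psi(\pi)=\mathbb E_\mu\ln n$, which lies in $[-\ln H,0]$. With $y=\min\{1,\bar N/\bar d\}$ and $n'=\bar d'/\mu$, we have $m\,n'\gtrsim(1-\kappa)(1+y)n$. Both sides are at least $1/(2H)$, so taking logarithms keeps the error negligible. Since $\mathbb E_\mu y\gtrsim5\kappa$,
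$$\ln m+\Psi(\pi')-\Psi(\pi)\gtrsim\ln(1-\kappa)+5\kappa\ln2\ge2.3\kappa.$$

After $R$ rounds, the product of the masses $m$ is therefore at least $e^{2\kappa R}/H$. Each mass is at least one, so the errors in (4) only add. Hence $v-J\lesssim He^{-2\kappa R}$, and $R=\lceil\ell/\kappa\rceil$ makes this negligible.

Attainable values form an interval, because flows form a convex set. So for every $v\le\max J$, Algorithm 1 returns a policy with $J\gtrsim v$. For larger $v$, we abort as soon as one of the bounds above is exceeded and return the current policy. Binary search on $v$, with Monte Carlo evaluation of each returned policy, takes $O(\ell)$ runs. ∎

*Proof of Corollary 3.3.* Apply Proposition D.1 with $C=1/\min\mu$ and $\varepsilon'=\varepsilon\min\mu$. Replace each fit and each estimate by direct computation to accuracy $\zeta$.

For all actions together, each target needs $\mathrm{poly}(L,\ell)$ products with $P$ or its transpose, and at most one linear solve in $I-\gamma P_\pi$ or its transpose. These matrices are row or column diagonally dominant. By [7], such systems can be solved with high probability in time linear in the number of nonzeros, times a polylogarithm of the dimension, the condition number and the inverse accuracy. ∎

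## E Proof from Section 3.1: exploration

We return to episodes that start from $d_0$. In this appendix $t=L\ell$ and $\tau=\varepsilon/(32H^2t^2)$.

**The truncated MDP.** For $U\subseteq\mathcal X$, let $\mathcal M_U$ agree with $\mathcal M$ on $U$, and let it jump to $\mu$ from every state outside $U$. Treating these jumps as restarts shows that $\mathcal M_U$ satisfies (E).

Call a measure *reachable* if real rollouts sample it with bounded nonnegative weights, and every discounted occupancy started from it has bounded density. By Assumption 2.1, the following measures are reachable.

- The start distribution $d_0$.
- Any occupancy $d^\pi$ truncated at time $H\ell$. Each of its terms, continued by any policy, is dominated by an occupancy from $d_0$.
- The marginal of an excursion of bounded length from a reachable measure, under a kernel at most $\gamma P$.
- Sums of boundedly many reachable measures.

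Call $U$ *covered* if some reachable $\nu$ satisfies $\nu\ge\tau\mu/20$ on $U$. A trajectory of $\mathcal M_U$ from $\mu$ consists of segments that start from $\mu$, and their discounted number is at most $H$. A segment that starts outside $U$ has one state. A segment that starts in $U$ is dominated by $20/\tau$ times a real trajectory from $\nu$. So for covered $U$, the occupancies of $\mathcal M_U$ from $\mu$ have bounded density.

**Simulating resets.** Our sets $U$ are unions of sets $\{\mathrm{Fit}(\nu_i)\ge\tau/10\}$ with $\nu_i$ reachable. These fits need no resets, and we run them at accuracy $\zeta^2$. Let $\nu=\sum_i\nu_i$, and let $\hat\nu$ be its fit at the same accuracy. Put
$$\mu'=\mathbf 1_{U^c}\,\mu+\mathbf 1_U\,\nu/\max\{\hat\nu,\tau/20\}.$$

Both the $L_1$ distance from $\mu'$ to $\mu$ and the measure $\mu(U\cap\{\nu<\tau\mu/20\})$ are bounded multiples of $\zeta^2$. Rejection sampling draws from the normalization of $\mu'$. When the draw lies in $U$, the real system is left in that state. States outside $U$ need no simulation.

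Every sampler is therefore within total variation $\zeta^2(\Lambda\ell)^{O(1)}$ of its ideal version, which uses exact resets and the covered set $U\cap\{\nu\ge\tau\mu/20\}$. This error is far below the tolerances needed for accuracy $\zeta$. From now on we identify $U$ with that covered set.

Proposition D.1 now applies to $\mathcal M_U$. Since $d_0\le HC\mu$, a gap of $\varepsilon'$ from $\mu$ gives a gap of at most $HC\varepsilon'$ from $d_0$.

**Lemma E.1.** *Given a reachable $W\ge d_0$, $A\cdot\mathrm{poly}(L,\ell)$ fits produce a covered set $U$ with the following property. For every policy started from $W$ under the kernel $\gamma P$, the mass that visits $U^c$ before time $t$ is at most $t\tau$.*

*Proof.* Let $U_0=\{\mathrm{Fit}(W)\ge\tau/10\}$, so that $W(U_0^c)\le\tau$. Given $U_i$, start with $Y=U_i^c$. Use Lemma C.2 with
$$\xi=W,\quad P'=\gamma\mathbf 1_{U_i}P,\quad T=t,\quad\lambda=\mathbf 1_Y,\quad g=0,\quad\chi=\tau/(20|W|),$$
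where $P'$ kills every trajectory at a state outside $U_i$.

If the estimate of $\Phi$ is at most $3\tau/4$, set $U_{i+1}=Y^c$. Otherwise $\Phi\ge\tau/2$. In that case remove $S=\{\mathrm{Fit}(\bar N)\ge\tau/10\}$ from $Y$ and repeat.

We have $\langle N,\mathbf 1_{Y\setminus S}\rangle\le\tau/9$. By Lemma C.2(c) and monotonicity, each removal multiplies $\Phi$ by at most $1-\eta/2$. So each $U_{i+1}$ takes $O(\ell/\eta)$ repetitions.

Put $U=U_{t-1}$. A trajectory that visits $U^c$ before time $t$ has a first time $i$ with $x_i\notin U_i$. If $i\ge1$, it stays in $U_{i-1}$ until it enters $U_i^c$. By Lemma C.2(a), such trajectories have mass at most $\tau$. Sum over $i$. ∎

*Proof of Theorem 3.2.* Run $R=2L\ell$ rounds of Algorithm 2. In each round, build $U$ by Lemma E.1. In $\mathcal M_U$, find a policy $\pi$ that is $\tau$-optimal from $d_0$ for the reward $\mathbf 1_{U^c}$. Add its real occupancy $d^\pi$, truncated at time $H\ell$, to $W$. Also save an $(\varepsilon/4)$-optimal policy for the reward $r\mathbf 1_U$.

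Let $S=\{d^\pi>W+\tau\mu\}$, with $W$ taken before the update. If $\mu(S)>1/L$, the update raises $\mathbb E_\mu\ln(\tau+W/\mu)$ by at least $1/(2L)$. By Jensen's inequality, this potential stays in $[\ln\tau,\ln(R+2)]$, an interval of length less than $\ell$. Hence some round has $\mu(S)\le1/L$. Fix that round.

Since $d^\pi=(1-\gamma)d_0+\gamma d^\pi P_\pi$ and $W\ge d_0$,
$$d^\pi\le W+\tau\mu+\mathbf 1_S\,\gamma\,d^\pi P_\pi.$$
Iterate this $t$ times. By Definition 3.1, the remainder has mass at most $2^{-\ell}$. Lemma E.1 then gives
$$d^\pi(U^c)\le t^2\tau+t\tau+2^{-\ell}\le3t^2\tau.$$

For any policy $\pi'$, let $e(\pi')$ be the expectation of $\gamma$ raised to the first time spent outside $U$. This quantity is the same in $\mathcal M$ and in $\mathcal M_U$. In either MDP, the normalized value of the reward $\mathbf 1_{U^c}$ lies between $e(\pi')/H$ and $e(\pi')$. So $e(\pi)\le3Ht^2\tau$, and every policy satisfies
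$$e(\pi')\le H(e(\pi)+\tau)\le4H^2t^2\tau=\varepsilon/8.$$

The value of any policy for $r$ in $\mathcal M$ thus differs from its value for $r\mathbf 1_U$ in $\mathcal M_U$ by at most $\varepsilon/8$. The policy saved in this round is therefore $(\varepsilon/2)$-optimal, and the final selection loses a negligible amount.

In total there are $A\cdot\mathrm{poly}(L,\ell)$ fits. By Lemma C.1, each takes $O(\ell^2/\alpha^2)$ calls of tolerance $\Lambda^{-O(1)}$. The returned policy is a function of $A$ fits. Every sampler and estimate has expected cost $\mathrm{poly}(\Lambda,\log(1/\delta))$, which gives the remaining bounds. ∎

## F Proof from Section 3.2

Both constructions have two absorbing states: *goal*, with reward $1$, and *fail*. All other rewards are zero. The distribution $\mu$ puts mass $\frac13$ on each absorbing state and spreads the rest uniformly.

*Proof of Theorem 3.4(a).* There are $L$ layers, numbered $0,\dots,L-1$, each with $Z$ states. Goal serves as layer $L$. The start is uniform on layer $0$. Each state has an independent, uniformly random correct action, which leads to a uniform state of the next layer. The other action leads to fail.

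Then $d^\pi\le3\mu$ and $\max J=\gamma^L\ge\frac12$. A set of measure at most $\frac14$ contains no absorbing state, so the escape time is at most $L$.

Let $w=\lceil\log_2(30q^2L)\rceil$. Suppose the booster makes $k$ calls, with $(k+1)w\le L$. Let $\mathcal M_j$ redirect every transition into layer $jw$ to fail. Phase $j$ consists of the booster's episodes between calls $j-1$ and $j$, followed by its $j$-th sampler. In phase $k+1$, the output policy plays the role of the sampler.

In the *ideal* experiment, phase $j$ runs in $\mathcal M_j$, and the oracle returns the Bayes classifier for the sampler's law in $\mathcal M_j$. At the start of phase $j$, the booster's state is then independent of the correct actions from layer $(j-1)w$ onward.

The phase, including one run of its sampler, has at most $2q$ episodes. Each fresh state in the next $w$ layers is passed with probability $\frac12$. For large $Z$, repeated states are arbitrarily unlikely. So some transition is redirected with probability at most $p=3q2^{-w}$.

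By Markov's inequality, except with probability $4qp$, the sampler's conditional probability of a redirection is at most $1/(4q)$. Its real and ideal laws are then within total variation $1/(4q)$. In that event, the ideal answer satisfies (1) in the real MDP with $\alpha=1$.

Let the real oracle give the ideal answer whenever it is valid, and the true Bayes classifier otherwise. Outside an event of probability $(k+1)(1+4q)p\le\frac12$, the two experiments agree and the output has $J\le1/(4q)<\frac14$. Averaging over the correct actions gives an MDP on which the booster fails with probability at least $\frac12$. ∎

*Proof of Theorem 3.4(b).* Take $Z=\lfloor H/2\rfloor$ ordinary states, one of which is secretly good, and start uniformly among them. The action *wait* moves to a uniform ordinary state. The action *commit* moves to goal from the good state and to fail from the others.

Both $P(\cdot\mid x,a)$ and $d_0$ are at most $3\mu$, so $C=3$ and $L\le6$. Waiting for the good state reaches goal in $Z$ steps on average, so $\max J\ge1-Z/H\ge\frac12$.

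Let the good state be uniformly random. Until a commit succeeds, the algorithm behaves as it would in the MDP with no good state. Each episode contains at most one commit, so $n$ episodes contain a success with probability at most $n/Z$.

The output in the MDP with no good state has average value at most $1/Z$ over the choice of the good state. It is thus $\frac14$-optimal with probability at most $4/Z$. Success with probability $\frac23$ therefore requires $n\ge2Z/3-4$. ∎
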